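# Memory Limits on Adaptation in Security Games With Information Asymmetry

Claude

*Autonomous unpublished manuscript*

***Abstract*—A legitimate system (LS) that privately knows one factor of a post-decision state (PDS) transition law can learn faster than its attacker. He, Dai and Ning argued that this advantage recurs when the rest of the environment keeps changing, and they set aside attackers that learn a model. This paper determines how large the lasting gain can be against an attacker running any algorithm in $M$ bits of memory. The games are zero-sum, with $S$ states, $S$ PDSs, and fixed action sets and discount factor. The private factor is fixed, while the rest is replaced and publicly announced every $L\ge S$ slots. For $M$ between order $S\log^2L$ and $S^2/24$, the worst-case gain per slot is determined up to logarithmic factors in two settings. Under exogenous changes it is $\sqrt{S/(L+M)}$. If the LS selects the changes and can read the attacker's memory, and the attacker does not influence transitions, it is $\sqrt S/(L(L+M))^{1/4}$. In both settings, $O(S^2\log L)$ bits reduce the gain to $O(1/L)$.**

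***Index Terms*—Information asymmetry, memory lower bound, post-decision state, reinforcement learning, security, stochastic game.**

## I. Introduction

A defender usually knows some of its own dynamics, such as the statistics of its energy supply, that an attacker must infer from observation. He, Dai and Ning [1] proposed two multi-agent reinforcement learning (MARL) algorithms, minimax-PDS and WoLF-PDS, that turn such knowledge into faster learning. They called the benefit the *hiding target defense gain*.

In a fixed environment this gain fades, because the attacker also learns. It is argued in [1, Sec. V-A] that changing channel statistics return both players to the learning phase, so that the gain recurs. However, the private dynamics do not change, and an attacker that remembers them has nothing to relearn about them. Such attackers are excluded in [1, footnote 11]. The lasting gain therefore depends on how much the attacker can remember. The conclusion of [1] also asks how a player might increase the asymmetry. A natural method is for the LS to select the changes itself.

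This work treats both questions without restricting the attacker's algorithm. Action sets and discount factor are fixed, there are $S$ states, and changes are announced every $L\ge S$ slots. For memory $M$ between order $S\log^2L$ and $S^2/24$, the contributions are as follows.

1) Under exogenous changes, the worst-case gain is $\sqrt{S/(L+M)}$ up to logarithmic factors. One bit of memory is thus worth about one fresh sample.
2) If the LS selects the changes and can read the attacker's memory, it can force a gain of order $\sqrt S/(L(L+M))^{1/4}$. This is tight up to logarithmic factors when the attacker does not influence transitions.
3) The upper end of the memory range is optimal up to a logarithmic factor: $O(S^2\log L)$ bits hold the gain to $O(1/L)$.

To our knowledge, these are the first matching memory–loss tradeoffs that separate model-free from model-based learning in tabular problems.

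Section II gives the model, Section III the results, and Section IV their implications. Earlier work is discussed in Section V and open questions in Section VI. The proofs are in the appendices.

## II. Problem Formulation and Background

### A. Problem Formulation

There are $S\ge2$ states and $S$ PDSs. The LS and the attacker have action sets $\mathcal A$ and $\mathcal O$, with $|\mathcal O|\ge2$. The discount factor is $\beta\in[0,1)$. Write $x=(s,a,o)$, $N=S|\mathcal A||\mathcal O|$ and $H=1/(1-\beta)$.

In each slot the players act simultaneously. A PDS $\tilde s$ is drawn from $p^k(\cdot|x)$, and the next state from $p^u(\cdot|\tilde s,a,o)$. The attacker pays the LS $r^k(x)+r^u(\tilde s,a,o)$. Both terms are nonnegative and their sum is at most 1. States, PDSs and actions are observed by both players.

The kernel $p^k$ is fixed and known only to the LS, while $r^k$ is fixed and public. The pair $(p^u,r^u)$ is called the *regime*. Time is divided into periods of $L\ge S$ slots, and a regime is announced at the start of each period. Announcement is a departure from [1]. It makes $p^k$ the attacker's only source of error, and it can only strengthen the lower bounds.

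The changes are *exogenous* if the sequence of regimes is drawn before play begins. They are *strategic* if the LS selects each regime as play proceeds. A game is *LS-controlled* if neither $p^k$ nor any permitted $p^u$ depends on $o$. For $p^k$, this is assumption (13) of [1].

*Definition 1:* An *$M$-bit attacker* carries $M$ bits from one slot to the next. Its action and memory update may depend arbitrarily on these bits, the current slot's observations, the current regime, the slot number and fresh coins. Its rules do not depend on $p^k$. Its memory is *exposed* if the LS can read it.

A deterministically updated memory is always exposed, since the LS can recompute it from the public history.

For a function $V$ on states, let

$$\tilde Q_V(\tilde s,a,o)=r^u(\tilde s,a,o)+\beta\sum_{s'}p^u(s'|\tilde s,a,o)V(s').$$

For a table $Q$, let $\mathrm{val}\,Q(s)=\min_y\max_a\sum_oy(o)Q(s,a,o)$, where $y$ ranges over distributions on $\mathcal O$. A choice of minimizer at each state is a *minimax policy of $Q$*. The complete-information values of the current regime satisfy $V_*=\mathrm{val}\,Q_*$ and

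$$Q_*(x)=r^k(x)+\sum_{\tilde s}p^k(\tilde s|x)\tilde Q_{V_*}(\tilde s,a,o)=r(x)+\beta PV_*(x).\tag{1}$$

Here $r(x)$ is the expected reward and $PV(x)$ is the expectation of $V$ at the next state. The *gain* is

$$G=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb Eg_n,\qquad g_n=Q_*(x_n)-V_*(s_n).\tag{2}$$

Up to a boundary term of at most $H/L$, this is the average excess of the LS's reward over $(1-\beta)V_*(s_n)$. The LS can always secure $G\ge0$, and an attacker given $p^k$ could secure $G\le0$.

Throughout, $c>0$ denotes absolute constants. The constant $C$ and the constants in asymptotic notation depend only on $|\mathcal A|$, $|\mathcal O|$ and $\beta$.

### B. Conventional MARL

Minimax-Q [2] and WoLF [3] store $O(S)$ numbers, whereas a model of $p^k$ has order $S^2$ entries. This difference in space is a standard definition of model-free learning [4], [5]. Optimistic model-free methods [5]–[7] lose about $\sqrt{S/L}$ per slot over $L$ slots of a fixed environment.

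### C. Limitation of Existing Analyses

The experiments in [1] concern particular attackers, so they do not rule out a better attacker of the same size. Regret bounds for a fixed environment do not settle the matter either, since there model-free methods are essentially as efficient as model-based ones [6]. What is missing is a bound on how much useful information any $M$ bits can carry from one regime to the next.

## III. Memory–Gain Tradeoffs

### A. Exogenous Changes

Both lower bounds use one family of LS-controlled games. Fix integers $B,K$ with $2BK\le S$ and a number $\rho\in(0,1]$. Each state $s$ has a block $b(s)\in[B]$ and a secret row $\theta_s\in\{\pm1\}^K$. The PDSs in use are the triples $(b,j,w)\in[B]\times[K]\times\{\pm1\}$, and

$$p^k\big((b(s),j,w)\,\big|\,s\big)=\frac{1+\rho w\theta_{s,j}}{2K}.\tag{3}$$

The LS's action has no effect, and $r^k=0$. The attacker chooses $o\in\{\pm1\}$, with any further actions being duplicates.

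A regime is specified by a set $\mathcal G$ of states, signs $v\in\{\pm1\}^{B\times K}$ and a threshold $\tau\in[-1,1]$. The next state is always uniform on $\mathcal G$, and

$$r^u\big((b,j,w),o\big)=\tfrac12-\tfrac14\,o\,(wv_{b,j}-\tau).$$

With $\Delta_s=\frac\rho K\sum_j\theta_{s,j}v_{b(s),j}$, it follows that

$$g_n=\tfrac14\big(|\Delta_{s_n}-\tau|-o_n(\Delta_{s_n}-\tau)\big)\ge0.\tag{4}$$

Each regime thus asks the attacker a new linear question about every secret row.

*Proposition 1:* Let $M\le S^2/24$. For every $M$-bit attacker there are an LS-controlled game and an i.i.d. sequence of regimes such that

$$G\ge c\sqrt{\frac S{L+M}}.$$

*Proof:* See Appendix A. ■

For $M\le L$, restarting a model-free learner in every period nearly matches this bound. For $M>L$, the attacker stores PDS samples and replays them [9] under each new regime. Triples without enough samples are treated optimistically, as in R-max [8].

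One difficulty is that the LS sees the stored samples and then decides which other triples are ever played. This can correlate the attacker's value function with its sampling errors. Algorithm 1 removes the correlation by using one layer of samples for each step of value iteration.

---

**Algorithm 1:** Layered Replay.

*Initialization:* For each layer $h=1,\dots,D$ and triple $x$, create an empty buffer of capacity $K$. Set the pointer $h_1=D$.

*Taking action at slot $n$:*

1) Set $Q_0=V_0=0$.
2) For $h=1,\dots,D$, if buffer $(h,x)$ is full, let $Q_h(x)$ be $r^k(x)$ plus the buffer average of $\tilde Q_{V_{h-1}}(\cdot,a,o)$. Otherwise let $Q_h(x)=0$. Set $V_h=\mathrm{val}\,Q_h$.
3) Play a minimax policy of $Q_{h_n}$.

*Learning:*

4) Append $\tilde s_n$ to the lowest nonfull buffer of $x_n$, if there is one. If this fills the buffer, empty all buffers of all higher layers.
5) Set $h_{n+1}=\max\{h_n-1,0\}$ with probability $\beta$, and $h_{n+1}=D$ otherwise.

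---

*Proposition 2:* Let $CS\log^2L\le M\le S^2$. There is an $M$-bit attacker such that, for every $p^k$, every LS strategy and all exogenous changes,

$$G\le C\log^2L\,\sqrt{\frac S{L+M}}.$$

This holds even if its memory is exposed.

*Proof:* See Appendix B. ■

### B. Strategic Changes

An LS that selects $v$ can aim it at the part of $\theta$ that the attacker has not retained. Aiming at a few rows creates large errors, which fresh samples soon correct. Aiming at many rows creates smaller errors that last longer. Moreover, $v$ is announced, and together with the attacker's memory it might reveal those errors.

Appendix C builds each $v_{b,j}$ from a stopped martingale whose increments are the attacker's prediction errors, multiplied by secret random signs. Given the memory, $v$ is exactly uniform. Nevertheless, it creates errors of order $m^{-1/2}$ in $m$ rows of every block, and fresh samples disclose only $O(1/m)$ nats each about the signs. With $K$ of order $M/S$, there are order $mS^2/M$ such rows. Equating this number with $L/m$ gives $m$ of order $\sqrt{LM}/S$.

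*Proposition 3:* Let $M\le S^2/24$. For every $M$-bit attacker with exposed memory there are an LS-controlled game and a strategic choice of regimes such that

$$G\ge c\,\frac{\sqrt S}{(L(L+M))^{1/4}}.$$

*Proof:* See Appendix C. ■

The matching attacker does not try to determine a good policy from its stored samples alone. It uses them to form a short list that contains a good policy, and selects from the list during the period. Let $\hat p(\cdot|s,a)$ be the empirical kernel on a set $\mathcal U$ of pairs. For a kernel $p$ and a correction table $e$, let $Q[p,e]$ be the unique solution of

$$Q(x)=\mathbf 1_{\{(s,a)\in\mathcal U\}}\Big(r^k(x)+e(x)+\sum_{\tilde s}p(\tilde s|s,a)\tilde Q_{\mathrm{val}\,Q}(\tilde s,a,o)\Big).\tag{5}$$

For $\kappa\in(0,1]$, let $\mathcal E$ consist of the tables with entries in $\kappa H\mathbb Z\cap[-H,H]$ and at most $3N/(K\kappa^2)$ nonzero entries. Let $y_e$ be a minimax policy of $Q[\hat p,e]$, with a fixed rule for ties.

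---

**Algorithm 2:** Replay With Sparse Corrections.

*Storage:* Keep the first $K$ PDSs observed from each pair $(s,a)$.

*At the start of a period:* Record the set $\mathcal U$ of pairs with $K$ samples. Set $\Lambda(s,o)=0$ for all $s,o$.

*Taking action at slot $n$:* Draw $e\in\mathcal E$ with probability proportional to

$$\exp\Big(-\sqrt{8\ln|\mathcal E|/L}\,\sum_{s,o}y_e(o|s)\Lambda(s,o)\Big),$$

and play $y_e(\cdot|s_n)$.

*Learning:* For every $o$, add $r^k(s_n,a_n,o)+r^u(\tilde s_n,a_n,o)$, rounded down to a multiple of $1/L$, to $\Lambda(s_n,o)$.

---

*Proposition 4:* Let $CS\log^2L\le M\le S^2$. There is an $M$-bit attacker with exposed memory such that, in every LS-controlled game, for every LS strategy and all strategic changes,

$$G\le C\log L\,\frac{\sqrt S}{(L(L+M))^{1/4}}.$$

*Proof:* See Appendix D. ■

### C. Storing the Whole Model

*Proposition 5:* Let $M\ge CS^2\log L$. There is an $M$-bit attacker with exposed memory such that $G\le C/L$ for every $p^k$, every LS strategy and either kind of change.

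*Proof:* See Appendix E. ■

## IV. Implications for Security Games

### A. Model-Free Attackers

An attacker that stores a quality table to $O(\log L)$ bits per entry has $M=O(S\log L)$. Provided this is at most $S^2/24$, Proposition 1 gives a lasting gain of about $\sqrt{S/L}$ in the worst case, however the table is updated. Up to logarithmic factors, such an attacker does no better than one that forgets everything at each change.

The threshold at order $S^2$ can be sharp up to a constant. When $L\le S^2/24$, the games used for Proposition 1 have $\rho=1$, so each PDS reveals an entry of $\theta$. Recording the revealed entries takes at most $2SK\le S^2$ bits. The expected number of visits to states with incomplete rows is at most $SK^2$, so this attacker achieves $G=0$. On the family built for $M=\lfloor S^2/24\rfloor$, every $M$-bit attacker instead concedes $c/\sqrt S$ for some secret.

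### B. Deliberate Reconfiguration

Propositions 2 and 3 show that selecting the changes can be polynomially more valuable than waiting for them. Consider LS-controlled games with exposed memory and $L=S$, and ignore logarithmic factors. For $S^{-1/4}\ll\varepsilon\ll1$, holding the gain to $\varepsilon$ takes $S/\varepsilon^2$ bits under exogenous changes and $S/\varepsilon^4$ bits under strategic changes.

The energy harvesting game of [1] is LS-controlled, so all three upper bounds apply to it once rewards are normalized and regimes are announced. The lower bounds are worst-case statements and are not claimed for that particular game.

## V. Related Works

Learning a fixed stochastic game against an arbitrary opponent is studied in [8], [11] and, recently, [12]. Regret with exogenous dynamics is studied in [13]. Model-free and model-based methods have been separated for structured large state spaces [14] and for linear control [15]. Those separations restrict the learner's access to the state, or compare specific algorithms. Here the problem is tabular and only memory is restricted.

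The closest learning models have fixed dynamics and varying rewards. Wu, Braverman and Yang [16] obtain sublinear regret for announced adversarial preferences by a model-based method. Task-agnostic [17] and reward-free [18] exploration show that preparing for all rewards takes about $S$ times as many samples as preparing for one. The same distinction between "for all" and "for each" appears in sketching [19], and Proposition 1 uses an information argument of the kind common there. These works do not give the loss of a learner that combines bounded memory with fresh samples.

Memory lower bounds are known for continual learning [20] and for prediction with experts [21], where oblivious and adaptive adversaries also differ. Tradeoffs between stored bits and probes appear in matrix–vector data structures [22]. Exposed memory corresponds to the white-box streaming model [23] and to public memory in stochastic games [24].

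Two earlier ideas inform Proposition 3. Aggregating many weak correlations into one query resembles the boosting attack of [25]. Encoding a secret without changing the law of a message is the principle of steganography [26]. We are not aware of an earlier form of the martingale construction or of its information bound (11). Lemma 2 adapts the staged Q-learning of [6] to games, in the spirit of [7], [11], and no novelty is claimed for it.

## VI. Conclusions and Future Works

Private knowledge of fixed dynamics can yield a lasting gain in a changing environment, and the attacker's memory determines its worst-case size. For $M>L$ and below the size of the model, the gain decays as $M^{-1/2}$ under exogenous changes. It decays as $M^{-1/4}$ under strategic changes in LS-controlled games with exposed memory.

Two strategic cases remain open. A privately randomized memory might beat the exponent $1/4$. If the attacker influences transitions and its memory is exposed, the gain lies between the bound of Proposition 3 and the bound of about $\sqrt{S/L}$ in Lemma 2. Also, Algorithm 1 may have a long transient, and Algorithm 2 is not computationally efficient.

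## Appendix A: Proof of Proposition 1

Information is measured in nats. Let $d(\mu\|\mu')$ be the divergence between the laws on $\{\pm1\}$ with means $\mu$ and $\mu'$. Pinsker's inequality and the $\chi^2$ bound give

$$d(\mu\|\mu')\ge(\mu-\mu')^2/2,\qquad d(\mu\|0)\le\mu^2.\tag{6}$$

Consequently, independent uniform signs $\sigma_i$ and any random variable $Y$ satisfy

$$\sum_i\mathbb E\big(\mathbb E[\sigma_i|Y]\big)^2\le2\sum_iI(\sigma_i;Y)\le2I(\sigma;Y).\tag{7}$$

Draw $\theta$ uniformly. Fix a period whose set $\mathcal G$ is deterministic, as are those of earlier periods. Fix a slot $n$ of this period other than the first. Let $Z$ be the memory and the state at the start of the period. Let $X$ be the states and PDSs of the period's slots before $n$. Put $Y=(Z,X,v)$ and $\hat\Delta_s=\mathbb E[\Delta_s|Y]$.

The starting state is independent of $\theta$. Later states and column indices are fresh uniform draws. Given $\theta$ and the past, each sign $w$ has divergence at most $\rho^2$ from uniform. The chain rule therefore gives

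$$I(\theta;Z)\le M,\qquad I(\theta;X|Z)\le L\rho^2.\tag{8}$$

Write $\overline{\mathbb E}$ for expectation followed by averaging over $s\in\mathcal G$.

*Lemma 1:* Suppose $\overline{\mathbb E}\Delta_s^2\le\nu$ and $\overline{\mathbb E}|\Delta_s-\hat\Delta_s|\ge\alpha>0$. Let $\tau$ be drawn independently and uniformly from $[-\lambda,\lambda]$, where $\lambda=\min\{1,\nu/\alpha\}$. Then $\mathbb Eg_n\ge\alpha^3/(32\nu)$.

*Proof:* The state $s_n$ is uniform on $\mathcal G$ and independent of $(\theta,Y,\tau)$. The action $o_n$ is a function of $(Y,s_n,\tau)$ and independent coins. With $\phi(z)=\mathbb E|z-\tau|$, (4) gives

$$\mathbb Eg_n\ge\tfrac14\overline{\mathbb E}\big[\phi(\Delta_s)-\phi(\hat\Delta_s)\big].$$

Let $\langle z\rangle$ be the projection of $z$ onto $[-\lambda,\lambda]$. The function $\phi$ is convex and $\phi'(z)=\langle z\rangle/\lambda$ is $(1/\lambda)$-Lipschitz. Hence

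$$\phi(z)-\phi(z')-\phi'(z')(z-z')\ge(\langle z\rangle-\langle z'\rangle)^2/(2\lambda).$$

At $(z,z')=(\Delta_s,\hat\Delta_s)$ the linear term has mean zero, so

$$\mathbb Eg_n\ge\big(\overline{\mathbb E}|\langle\Delta_s\rangle-\langle\hat\Delta_s\rangle|\big)^2/(8\lambda).$$

If $\lambda=1$, the projection changes nothing. Otherwise, $|z-\langle z\rangle|\le z^2/(4\lambda)$ shows that the mean in this bound is at least $\alpha-\nu/(2\lambda)=\alpha/2$. In both cases $\mathbb Eg_n\ge\alpha^2/(32\lambda)\ge\alpha^3/(32\nu)$. ■

For Proposition 1, take $B=1$ and let $\mathcal G$ contain all states. Draw $v$ uniformly and afresh in each period. Set

$$K=\min\{\lfloor S/2\rfloor,\lceil8(L+M)/S\rceil\},\qquad\rho^2=\min\{1,SK/(8L)\}.$$

Both $M$ and $L\rho^2$ are at most $SK/8$. Let $\hat\theta=\mathbb E[\theta|Z,X]$. By (7) and (8), $\overline{\mathbb E}\|\theta_s-\hat\theta_s\|_2^2\ge K/2$. Since $\|\theta_s-\hat\theta_s\|_2\le2\sqrt K$, it follows that $\overline{\mathbb E}\|\theta_s-\hat\theta_s\|_2\ge\sqrt K/4$.

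The vector $v$ is independent of $(\theta,Z,X)$, so $\Delta_s-\hat\Delta_s=\frac\rho K(\theta_s-\hat\theta_s)\cdot v$. Khintchine's inequality, $\mathbb E|u\cdot v|\ge\|u\|_2/\sqrt3$, shows that Lemma 1 applies with $\alpha=\rho/(4\sqrt{3K})$ and $\nu=\rho^2/K$. Moreover,

$$\rho^2/K=\min\{1/K,\,S/(8L)\}\ge S/(9(L+M)).$$

Thus $\mathbb Eg_n\ge c\sqrt{S/(L+M)}$ in every slot except the first of each period, where $g_n\ge0$. There are finitely many $\theta$, so one of them satisfies the claimed bound on (2). ■

## Appendix B: Proof of Proposition 2

Two lemmas are needed. In both, the slots of a period are numbered $1,\dots,L$, and all values refer to that period's regime.

*Lemma 2:* An attacker with $O(S\log L)$ deterministically updated bits achieves $G=O(\sqrt{S\log L/L})$ in every game, under either kind of change.

*Proof:* Start each period with $Q=0$. At slot $n$, play a minimax policy of the current table $Q_n$, and let $V_n=\mathrm{val}\,Q_n$. Split the visits to each triple into stages of lengths $l_1=\lceil H\rceil$ and $l_{i+1}=\lfloor(1+1/H)l_i\rfloor$. Put $\iota=\ln(2NL^2)$ and $\epsilon_i=H\sqrt{\iota/l_i}$.

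Let $r_n$ be the realized reward. At the end of stage $i$ of $x$, average that stage's targets $r_n+\beta V_n(s_{n+1})$, each rounded down to a multiple of $1/L$. Subtract $\epsilon_i$, and replace $Q(x)$ by the result if it is larger. This takes $O(\log L)$ bits per triple.

By Hoeffding's inequality, with probability at least $1-1/L$ every completed stage's average of $r_n+\beta V_*(s_{n+1})$ is within $\epsilon_i$ of $Q_*(x)$. On this event $Q_n\le Q_*$ by induction, and a visit in stage $i+1$ satisfies

$$(Q_*-Q_n)(x_n)\le2\epsilon_i+\frac1L+\frac\beta{l_i}\sum_{n'\in\text{stage }i}(V_*-V_{n'})(s_{n'+1}).$$

Sum over $n$. Each $n'$ receives total weight at most $\beta(1+1/H)\le1$. First stages contribute at most $Nl_1H$. Since $l_{i+1}\ge(1+1/(2H))l_i$, a $j$-th visit lying in stage $i+1$ has $l_i\ge j/(6H)$. The terms $\epsilon_i$ therefore sum to at most $2H\sqrt{6H\iota NL}$. Finally, $V_n$ is nondecreasing and lies in $[0,H]$, so

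$$\sum_n(V_*-V_n)(s_{n+1})\le\sum_n(V_*-V_n)(s_n)+(S+1)H.$$

Now write

$$g_n=\big[(Q_*-Q_n)(x_n)-(V_*-V_n)(s_n)\big]+\big[Q_n(x_n)-V_n(s_n)\big].$$

The first bracket sums to $O(\sqrt{SL\log L})$ on the event above, and to at most $2HL$ off it. The second has nonpositive expectation by the minimax choice. ■

Let $\mathbb E_n$ denote expectation given the full history up to and including the actions of slot $n$.

*Lemma 3:* Let $|\Psi_n|\le H$ and $\zeta_n\ge-H$. Suppose that, outside a random set $\mathcal B$ of exceptional slots,

$$g_n\le\zeta_n+\mathbb E_n\Psi_{n+1}-\Psi_n.\tag{9}$$

Then $\mathbb E\sum_{n\le L}g_n\le\mathbb E\sum_{n\le L}\zeta_n+2H+4H\,\mathbb E|\mathcal B|$.

*Proof:* On exceptional slots, (9) holds after adding $4H$ to its right side. Take expectations and telescope. ■

If $M\le L$, Lemma 2 proves the proposition. Otherwise use Algorithm 1 with $D=\lceil H\ln S\rceil$. It stores $O(DNK\log S)$ bits, so $K$ can be taken of order $M/(S\log^2S)$. Condition on the sequence of regimes.

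A *generation* of a layer lasts from initialization or one emptying until the next emptying. In each generation at most $N$ of the layer's buffers fill. By induction, layer $h$ has at most $(N+1)^{h-1}$ generations. There are thus at most $(N+1)^D$ combinations of layer, generation and triple. A sample is stored in at most $K(N+1)^D$ slots of the entire play.

Fix one regime, and evaluate steps 1 and 2 under that regime at all times. The function $V_{h-1}$ is constant throughout each generation of layer $h$. The decision to place a PDS in a given buffer is made before that PDS is drawn. Apply Hoeffding's inequality conditionally on the start of each generation, and take a union bound. With probability at least $1-1/S$, every full buffer at every time satisfies

$$|Q_h(x)-r(x)-\beta PV_{h-1}(x)|\le\epsilon,\qquad\epsilon=H\sqrt{\frac{\ln(2S(N+1)^D)}{2K}}.$$

When the current buffers satisfy these inequalities, induction on $h$ gives $V_h\le V_*+\epsilon H$. For nonfull buffers this uses $Q_*\ge0$.

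Call a slot exceptional if it stores a sample, if $h_n=0$, or if a current buffer violates the inequality. Put $\Psi_n=(V_*-V_{h_n})(s_n)$. On any other slot, with $h=h_n$,

$$\begin{aligned}Q_*(x_n)&\le Q_h(x_n)+\epsilon+\beta P(V_*-V_{h-1})(x_n),\\ \mathbb E_n\Psi_{n+1}&=\beta P(V_*-V_{h-1})(x_n)+(1-\beta)P(V_*-V_D)(x_n)\\&\ge\beta P(V_*-V_{h-1})(x_n)-\epsilon.\end{aligned}$$

Hence (9) holds with $\zeta_n=Q_{h_n}(x_n)-V_{h_n}(s_n)+2\epsilon$. The minimax choice gives $\mathbb E\zeta_n\le2\epsilon$, even if the LS sees $h_n$.

Storing slots are bounded in number, and $\Pr(h_n=0)\le\beta^D\le1/S$. Lemma 3 gives

$$G\le2\epsilon+2H/L+8H/S=O\big(\log^2S\,\sqrt{S/M}\big),$$

where $L\ge S$ and $M\le S^2$ were used. ■

## Appendix C: Proof of Proposition 3

*Lemma 4:* Let $F$ be finite. For each $f\in F$, let $W_1(f),\dots,W_m(f)$ be independent, with $\mathbb Ee^{zW_i(f)}\le e^{z^2/2}$ for all real $z$. Then

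$$\mathbb E\exp\Big(\tfrac14\max_f\sum_iW_i(f)^2\Big)\le|F|\,2^{m/2}.$$

*Proof:* For an independent standard normal $\gamma$, $\mathbb Ee^{W^2/4}=\mathbb Ee^{\gamma W/\sqrt2}\le\mathbb Ee^{\gamma^2/4}=\sqrt2$. Multiply over $i$ and sum over $f$. ■

If $M<784L$, the claim follows from Proposition 1. Assume $M\ge784L$ and set

$$\rho=1,\quad K=\lceil8M/S\rceil,\quad B=\lfloor S/(2K)\rfloor,\quad m=\lceil36\sqrt{L/B}\rceil.$$

Then $K\le9M/S\le S/2$ and $B\ge S^2/(36M)$. It follows that

$$m\le222\sqrt{LM}/S\le K.$$

Form $\lfloor S/(Bm)\rfloor\ge S/(2Bm)$ disjoint groups of states. Each group has $m$ states $(b,1),\dots,(b,m)$ in each block $b$. Assign any remaining states to block 1.

Draw $\theta$ uniformly and use the notation of Appendix A. The LS's rule is defined period by period, so the joint law of $(\theta,Z)$ is already determined when a period begins. The LS knows both $\theta$ and $Z$.

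*Step 1: Choosing the group.* Different groups have independent rows. By (8), some group $\mathcal G$ therefore satisfies

$$I(\theta_{\mathcal G};Z)\le2MBm/S\le BmK/4.$$

The LS selects such a group. This choice depends only on the joint law, so it is deterministic.

*Step 2: Choosing $v$.* Enumerate the columns $t=(b,j)$. Write $\theta_{t,i}$ for entry $j$ of the row of state $(b,i)\in\mathcal G$. Order these entries by $t$ and then by $i$. Let $\mathcal F_{t,i}$ be generated by $Z$ and all entries before $(t,i)$, and put

$$\delta_{t,i}=\theta_{t,i}-\mathbb E[\theta_{t,i}|\mathcal F_{t,i}].$$

By (6) and the chain rule,

$$\sum_{t,i}\mathbb E\delta_{t,i}^2\ge BmK-2I(\theta_{\mathcal G};Z)\ge BmK/2.$$

The LS privately draws fresh independent uniform signs $\xi_{b,i}$, one for each state of $\mathcal G$. Let $\eta=1/(4\sqrt m)$. For $t=(b,j)$, set $U_{t,0}=0$ and

$$U_{t,i}=U_{t,i-1}+\eta\,\xi_{b,i}\chi_{t,i}\delta_{t,i},\qquad\chi_{t,i}=\mathbf 1_{\{|U_{t,i-1}|\le1/2\}}.$$

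Since $|\delta_{t,i}|\le2$ and $\eta\le1/4$, always $|U_{t,i}|\le1$. Given $(\theta,Z,\xi)$, the LS draws the signs $v_t$ independently with means $U_{t,m}$.

*Step 3: The signs $\xi$ are correlated with $\Delta$.* Given $\xi$, the process $U_{t,\cdot}$ is a martingale as the entries are revealed. Also, $\xi_{b,i}$ is independent of $(\theta_{t,i},U_{t,i-1})$. Hence

$$\mathbb E[\xi_{b,i}\theta_{t,i}v_t]=\mathbb E[\xi_{b,i}\theta_{t,i}U_{t,i}]=\eta\,\mathbb E[\chi_{t,i}\theta_{t,i}\delta_{t,i}]=\eta\,\mathbb E[\chi_{t,i}\delta_{t,i}^2].$$

The conditional variance of $\delta_{t,i}$ is at most 1. Chebyshev's inequality gives $\Pr(\chi_{t,i}=0)\le4\eta^2m=1/4$. Thus $\mathbb E[\chi_{t,i}\delta_{t,i}^2]\ge\mathbb E\delta_{t,i}^2-1/4$. Averaging over all entries yields

$$\overline{\mathbb E}[\xi_s\Delta_s]\ge\frac\eta4=\frac1{16\sqrt m}.\tag{10}$$

*Step 4: The attacker learns little about $\xi$.* The transitions in this period do not depend on $v$, $\tau$ or the attacker's actions. Therefore $\xi$ is independent of $(\theta,Z,X)$, and the coins used to draw $v$ are independent of all these variables. Write $\theta_{<t}$ for the columns of $\theta_{\mathcal G}$ before $t$, and $\mathsf H$ for entropy. Then

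$$\begin{aligned}I(\xi;Y)=I(\xi;v|Z,X)&\le\sum_t\big[\ln2-\mathsf H(v_t|v_{<t},\theta_{<t},\xi,Z,X)\big]\\&\le\sum_t\mathbb E\big(\mathbb E[U_{t,m}|\theta_{<t},\xi,Z,X]\big)^2.\end{aligned}$$

The last step uses (6) and the fact that $v_{<t}$ is generated from $(\theta_{<t},\xi,Z)$ by independent coins.

The inner conditional expectation equals $\eta\sum_i\xi_{b,i}A_{t,i}$, where

$$A_{t,i}=\mathbb E[\chi_{t,i}\delta_{t,i}|\theta_{<t},\xi,Z,X].$$

The variable $A_{t,i}$ depends on $\xi$ only through $\xi_{b,1},\dots,\xi_{b,i-1}$. The summands are therefore orthogonal: in a cross term, the sign with the larger index is independent of all other factors.

Next, $\chi_{t,i}$ is determined by $(\mathcal F_{t,i},\xi)$. Jensen's inequality and (6) give

$$\mathbb EA_{t,i}^2\le\mathbb E\big(\mathbb E[\delta_{t,i}|\mathcal F_{t,i},X]\big)^2\le2I(\theta_{t,i};X|\mathcal F_{t,i}).$$

Summing by the chain rule and applying (8),

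$$I(\xi;Y)\le2\eta^2I(\theta_{\mathcal G};X|Z)\le\frac L{8m}.\tag{11}$$

*Step 5: Conclusion.* In each block, apply Lemma 4 with $F=\{\pm1\}^K$ and $W_i(f)$ equal to the inner product of the $i$-th row with $f/\sqrt K$. By Jensen's inequality and $m\le K$, the block's expected sum of $\Delta_s^2$ is at most $6\ln2<5$, however $v$ is chosen. Thus $\overline{\mathbb E}\hat\Delta_s^2\le\overline{\mathbb E}\Delta_s^2\le5/m$.

By (7), (11) and the Cauchy–Schwarz inequality,

$$\overline{\mathbb E}[\xi_s\hat\Delta_s]=\overline{\mathbb E}\big[\mathbb E[\xi_s|Y]\hat\Delta_s\big]\le\sqrt{\frac L{4Bm^2}}\sqrt{\frac5m}\le\frac1{32\sqrt m}.$$

Together with (10), this gives $\overline{\mathbb E}|\Delta_s-\hat\Delta_s|\ge1/(32\sqrt m)$. The LS draws $\tau$ as in Lemma 1, with $\alpha=1/(32\sqrt m)$ and $\nu=5/m$. Every slot but the first of each period then has $\mathbb Eg_n\ge c/\sqrt m$. Use $m\le222\sqrt{LM}/S$ and fix $\theta$ as in Appendix A. ■

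## Appendix D: Proof of Proposition 4

If $M\le L$, use Lemma 2. Otherwise $S\le L<M\le S^2$. Use Algorithm 2 with $K$ of order $M/(S\log S)$ and $\kappa=(S/(KL))^{1/4}$. Only the samples, $\mathcal U$ and $\Lambda$ are stored. They fit in $M$ bits and are updated deterministically.

Realize the PDSs of each pair $(s,a)$ as an i.i.d. sequence drawn in advance. This defines $\hat p$ for all pairs, whether or not they are visited. Fix $a$ and apply Lemma 4 with $F=\{0,1\}^S$ and

$$W_s(f)=2\sqrt K\sum_{\tilde s}(p^k-\hat p)(\tilde s|s,a)f(\tilde s).$$

Hoeffding's lemma supplies the moment condition. By Markov's inequality and convexity in $f$, with probability at least $1-|\mathcal A|e^{-S}$,

$$\sum_s\Big(\sum_{\tilde s}(p^k-\hat p)(\tilde s|s,a)f(\tilde s)\Big)^2\le\frac{3S}K\quad\text{for all }a\text{ and }f\in[0,1]^S.\tag{12}$$

Fix a period. Let $Q^\circ=Q[p^k,0]$ and $V^\circ=\mathrm{val}\,Q^\circ$. Monotonicity of (5) gives $0\le V^\circ\le V_*$. Define

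$$e^\circ(x)=\mathbf 1_{\{(s,a)\in\mathcal U\}}\sum_{\tilde s}(p^k-\hat p)(\tilde s|s,a)\tilde Q_{V^\circ}(\tilde s,a,o).$$

Then $Q[\hat p,e^\circ]=Q^\circ$ and $\|e^\circ\|_\infty\le H$. Call the period *good* if $\|e^\circ\|_2^2\le3NH^2/K$. This is determined once the regime is announced, and (12) implies it for every regime and every $\mathcal U$.

In a good period, round $e^\circ$ toward zero to multiples of $\kappa H$. The result $e$ lies in $\mathcal E$. The map in (5) is a $\beta$-contraction, so $\|Q[\hat p,e]-Q^\circ\|_\infty\le\kappa H^2$. Since transitions do not depend on $o$, every $(s,a)\in\mathcal U$ satisfies

$$\sum_oy_e(o|s)r(s,a,o)+\beta PV^\circ(s,a)\le V^\circ(s)+2\kappa H^2.$$

Put $\Psi_n=(V_*-V^\circ)(s_n)\ge0$. Whenever $(s_n,a_n)\in\mathcal U$, inequality (9) holds with

$$\zeta_n=r(x_n)-\sum_oy_e(o|s_n)r(s_n,a_n,o)+2\kappa H^2.$$

Algorithm 2 is exponential weighting over $\mathcal E$. For every sequence of $L$ loss vectors with entries in $[0,1]$, its mixed loss exceeds that of any fixed expert by at most $\sqrt{L\ln|\mathcal E|/2}$ [10, Thm. 2.2]. Given the past, $(a_n,\tilde s_n)$ is independent of $o_n$. Allowing for rounding, a good period therefore satisfies

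$$\mathbb E\sum_n\zeta_n\le\sqrt{L\ln|\mathcal E|/2}+1+2\kappa H^2L.$$

Counting tables gives

$$\ln|\mathcal E|\le\frac{3N}{K\kappa^2}\ln\Big(1+\frac{2N}\kappa\Big)=O(L\kappa^2\log S).$$

At most $N(K+L)$ slots of the entire play have $(s_n,a_n)\notin\mathcal U$. Lemma 3 now gives

$$G=O\big(\kappa\sqrt{\log S}+1/L+e^{-S}\big)=O\big(\log S\cdot\sqrt S/(LM)^{1/4}\big).\qquad■$$

## Appendix E: Proof of Proposition 5

For each triple, store the histogram of its first $K=\lceil S(NHL)^2\rceil$ PDSs. This takes $O(S^2\log L)$ bits. With the samples drawn in advance, let

$$\epsilon=H\sum_x\|\hat p(\cdot|x)-p^k(\cdot|x)\|_1.$$

Then $\mathbb E\epsilon\le HN\sqrt{S/K}\le1/L$.

At the start of each period, record which histograms are complete. Solve (1) with $\hat p$ on those triples and quality zero on the others. Call the solution $(\hat Q,\hat V)$, and play a minimax policy of $\hat Q$.

Value iteration from zero gives $\hat V\le V_*+\epsilon H$. Every recorded triple therefore satisfies

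$$Q_*(x)\le\hat Q(x)+\epsilon+\beta P(V_*-\hat V)(x)\le\hat Q(x)+2\epsilon+P(V_*-\hat V)(x).$$

Thus (9) holds with $\Psi_n=(V_*-\hat V)(s_n)$ and $\zeta_n=\hat Q(x_n)-\hat V(s_n)+2\epsilon$, except in at most $N(K+L)$ slots of the entire play. Lemma 3 gives $G\le(2+2H)/L$. ■
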